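# A memory threshold for stochastic gradient-free descents with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how fast the momentum of stochastic gradient-free descent must forget its past. The method of Luo and Xu gives weight $j^p$ to the $j$th direction and uses the stepsize $\beta/(k+\sigma)$. For strongly convex objectives with Lipschitz gradients and condition number $\kappa$, we find the threshold $p_*=\frac12\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$: the worst-case convergence exponent tends to $\min\{1,(1+p)/(1+p_*)\}$ as $\beta\to\infty$. Below the threshold, a single objective makes the method polynomially slower than $1/k$ along a subsequence, with probability one and from every starting point. The cause is an attracting spiral into which the noise drives the iterates. In particular, the rate $\mathcal O(1/k)$ holds for all condition numbers if and only if $p\geqslant1/2$.

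## 1. Introduction

We consider the stochastic optimization problem

$$x_*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)],$$

where $F$ is $l$-strongly convex with $L$-Lipschitz gradient and only values of $f$ are available. Luo and Xu [9] draw a sample $\xi_k$ and a direction $\zeta_k$ and form the gradient-free step

$$s_k=\big(f(x_k,\xi_k)-f(x_k+\alpha_k\zeta_k,\xi_k)\big)\zeta_k,\qquad \alpha_k=\frac{\beta}{k+\sigma}.$$

Their method with momentum is

$$x_{k+1}=x_k+\alpha_km_k,\qquad m_k=\frac{1}{\sum_{j=1}^kj^p}\sum_{j=1}^kj^p\,\frac{s_j}{\alpha_j},\qquad p>0.\tag{1.1}$$

Polynomial weights are also used with stochastic gradients in [10, 15].

In [9], the rate $\mathcal O(1/k)$ is stated for every $p>0$ when $\beta l>4$, and the rate $\mathcal O(1/k^2)$ under a further condition on the iterates. The second rate cannot hold uniformly, by minimax lower bounds [1]. The first agrees with the work of Gadat, Panloup and Saadane [5, Theorem 4], which is the closest to ours. For the corresponding stochastic gradient recursion, their theorem gives $\mathcal O(1/k)$ for every $p>0$ and $\beta l>1/2$, provided that the noise has all moments and the *Hessian* of $F$ is Lipschitz. So it is natural to ask whether every $p>0$ is still safe when only the gradient is Lipschitz, as assumed in [9].

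In this work, we show that the answer is no. Define

$$p_*(\kappa)=\frac12\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The method has the rate $\mathcal O(1/k)$ if $p>p_*(L/l)$ and $\beta$ is large, or if $p\geqslant1/2$ and $\beta l>1/2$. If $p<p_*(L/l)$, then for every $\rho>(1+p)/(1+p_*(L/l))$ and every large $\beta$ we construct an objective on which

$$\limsup_{k\to\infty}k^\rho\big(F(x_k)-F_*\big)=\infty\quad\text{almost surely},$$

where $F_*=F(x_*)$. The same objective works for every starting point, every $\sigma$, and every nondegenerate additive gradient noise. For small $p$, the rate $1/k$ fails already in the plane, at every condition number above one.

In the time $\log k$, the method follows the heavy ball flow, whose deterministic behavior is well studied. Aujol, Dossal and Rondepierre [2] show that for small friction the objective decays at an exponential rate of two thirds of the friction, and they improve this for Lipschitz gradients. Our Lyapunov function is of the type used there and in [4]. Pasechnyuk-Vilensky and Takáč [12] determine the exact worst-case decay of the flow over all strongly convex objectives. For the heavy ball method with constant parameters, convex interpolation [14] has produced cycles that withstand small perturbations [6], decaying spirals [7], and spectral convergence criteria [11]. We also obtain our objectives by interpolating a spiral.

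A slow deterministic trajectory, however, gives no lower bound for (1.1), because noisy iterates may never find it or may leave it at once. Our main task is to overcome this. We make the spiral attracting without enlarging the condition number, and we arrange that the noise finds it infinitely often.

The next section states the assumptions and the mean-variance estimates. Section 3 proves the upper bounds. Section 4 constructs the attracting spirals, section 5 proves the almost sure lower bounds, and section 6 concludes.

## 2. Assumptions and analysis framework

### 2.1. Assumptions on objectives

Let $\mathcal F_{l,L}$ be the class of $l$-strongly convex functions with $L$-Lipschitz gradient. All norms are Euclidean.

**Assumption 2.1.** The objective $F$ belongs to $\mathcal F_{l,L}$, and $p>0$, $\beta l>1/2$, $\sigma\geqslant0$.

We translate so that $x_*=0$ and $F_*=0$. The value of $p_*$ comes from the following inequality.

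**Lemma 2.2.** *If $U\in\mathcal F_{\mu,\Lambda}$ has minimum $0$ at the origin, then $x^{\mathrm T}\nabla U(x)\geqslant(1+\sqrt{\mu/\Lambda})\,U(x)$.*

*Proof.* For $x\ne0$ let $\varphi(t)=U(tx)/\|x\|^2$. On $[0,1]$ we have both $\varphi'(t)\leqslant\Lambda t$ and $\varphi'(t)\leqslant\varphi'(1)-\mu(1-t)$. Using the first bound on $[0,\theta]$ and the second on $[\theta,1]$ gives

$$\varphi(1)\leqslant\tfrac12\Lambda\theta^2+(1-\theta)\varphi'(1)-\tfrac12\mu(1-\theta)^2.$$

For $\theta=\sqrt\mu/(\sqrt\mu+\sqrt\Lambda)$ the quadratic terms cancel, and the claim follows. ∎

### 2.2. Assumptions on noise

Write $g_k=-s_k/\alpha_k$. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $(\xi_j,\zeta_j)_{j<k}$. For the upper bounds we use the conditions of [9].

**Assumption 2.3.** The sequences $\{\xi_k\}$ and $\{\zeta_k\}$ are i.i.d. and independent of each other, with $\mathbb E\zeta_k=0$, $\mathbb E\zeta_k\zeta_k^{\mathrm T}=I$ and $\mathbb E\|\zeta_k\|^4<\infty$. Moreover,

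$$\mathbb E_k\|g_k-\mathbb E_kg_k\|^2\leqslant M+M_V\|\nabla F(x_k)\|^2.$$

For the lower bounds we use a special case.

**Assumption 2.4.** The sequences are as above, $\mathbb E\|\zeta_k\|^6<\infty$, and $f(x,\xi)=F(x)+\xi^{\mathrm T}x$, where $\xi$ has mean zero and a finite nonsingular covariance matrix.

In this case $\eta_k=(\xi_k^{\mathrm T}\zeta_k)\zeta_k$ is a centered i.i.d. sequence with nonsingular covariance, and

$$\big\|g_k-\eta_k-\zeta_k\zeta_k^{\mathrm T}\nabla F(x_k)\big\|\leqslant\tfrac12\alpha_kL\|\zeta_k\|^3.\tag{2.1}$$

Hence the variance bound holds with $M_V=3\mathbb E\|\zeta_k\|^4$ and some finite $M$.

### 2.3. Mean-variance framework

Put $q=p+1$, $U=q\beta F$, $m_0=0$, and

$$v_k=\beta m_{k-1},\qquad z_k=(x_k,v_k),\qquad b(x,v)=\big(v,\,-qv-\nabla U(x)\big).$$

Thus $b$ is the vector field of $\ddot x+q\dot x+\nabla U(x)=0$. The letter $C$ denotes deterministic constants that may depend on all fixed data, but not on the iteration number.

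**Lemma 2.5.** *Under Assumptions 2.1 and 2.3, the increments $\Delta_k=z_{k+1}-z_k$ satisfy*

$$\Big\|\mathbb E_k\Delta_k-\frac{b(z_k)}k\Big\|\leqslant\frac{C(1+\|z_k\|)}{k^2},\qquad \mathbb E_k\|\Delta_k\|^2\leqslant\frac{C(1+\|z_k\|^2)}{k^2}.\tag{2.2}$$

*Consequently, for every function $V$ with Lipschitz gradient,*

$$\mathbb E_kV(z_{k+1})\leqslant V(z_k)+\frac1k\nabla V(z_k)^{\mathrm T}b(z_k)+\frac{C(1+\|z_k\|^2)}{k^2}.\tag{2.3}$$

*Proof.* With $\theta_k=k^p/\sum_{j\leqslant k}j^p=q/k+\mathcal O(k^{-2})$, the method reads

$$v_{k+1}=v_k-\theta_k(v_k+\beta g_k),\qquad x_{k+1}=x_k+\frac{v_{k+1}}{k+\sigma}.\tag{2.4}$$

Smoothness of $F$ gives $\|\mathbb E_kg_k-\nabla F(x_k)\|\leqslant\frac12\alpha_kL\,\mathbb E\|\zeta_k\|^3$. The variance bound then gives $\mathbb E_k\|g_k\|^2\leqslant C(1+\|x_k\|^2)$. Substitution in (2.4) proves (2.2), and the quadratic upper bound for $V$ proves (2.3). ∎

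## 3. Convergence for strongly convex objectives

### 3.1. Lyapunov analysis

For $0<r<q$ with $r(q-r)\leqslant q/2$, define

$$\tilde U(x)=U(x)-\tfrac12r(q-r)\|x\|^2,\qquad V_r(z)=\tilde U(x)+\tfrac12\|v+(q-r)x\|^2.$$

The restriction on $r$ holds for all $r\leqslant1/2$ and for $r$ slightly above $1/2$. Set

$$\kappa_\beta=\frac{2\beta L-1}{2\beta l-1},\qquad \rho_\beta=\frac{1+p}{1+p_*(\kappa_\beta)}>\frac23(1+p).$$

**Lemma 3.1.** *The function $V_r$ lies between two positive multiples of $\|z\|^2$, and*

$$\nabla V_r^{\mathrm T}b+2rV_r=2r\tilde U(x)-(q-r)x^{\mathrm T}\nabla\tilde U(x).\tag{3.1}$$

*The right-hand side is nonpositive if $2r\leqslant\rho_\beta$.*

*Proof.* The function $\tilde U$ is strongly convex with condition number at most $\kappa_\beta$, which gives the first claim. For $y=v+(q-r)x$, the flow of $b$ satisfies $\dot x=y-(q-r)x$ and $\dot y=-ry-\nabla\tilde U(x)$. This gives (3.1). By Lemma 2.2, the right-hand side is nonpositive if $2r\leqslant(q-r)(1+\kappa_\beta^{-1/2})$, which is equivalent to $2r\leqslant\rho_\beta$. ∎

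### 3.2. Convergence rates

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold.*

*(i) If $\rho_\beta>1$, and in particular if $p\geqslant1/2$, then $\mathbb E\|z_k\|^2=\mathcal O(1/k)$.*

*(ii) If $0<\rho<1$ and $\rho\leqslant\rho_\beta$, then $\|z_k\|^2=\mathcal O(k^{-\rho})$ in expectation and almost surely.*

*The same bounds hold for $F(x_k)-F_*$.*

*Proof.* For $r$ as above with $2r\leqslant\rho_\beta$, let $Y_k=k^{2r}V_r(z_k)$. Lemmas 2.5 and 3.1 give

$$\mathbb E_kY_{k+1}\leqslant(1+Ck^{-2})Y_k+Ck^{2r-2}.$$

For (ii), take $2r=\rho$. Both error terms are summable, so $\mathbb EY_k$ is bounded, and $Y_k$ converges almost surely by the Robbins–Siegmund theorem [13].

For (i), take $2r$ slightly above $1$. Then $\mathbb E_nY_k\leqslant CY_n+Ck^{2r-1}$ for $k\geqslant n$, so

$$\limsup_{k\to\infty}k\,\mathbb E_n\|z_k\|^2\leqslant C\quad\text{for every }n.\tag{3.2}$$

Finally, $F(x_k)\leqslant L\|z_k\|^2/2$. ∎

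## 4. Attracting spirals

In this section we fix $0<r<1/2$ and $0<\mu<\Lambda$, and write $\nu=q-2r>0$ and $K=\Lambda-\mu$. We construct a function in $\mathcal F_{\mu,\Lambda}$ whose heavy ball flow has a stable trajectory with $\|x(t)\|=e^{-rt}$.

### 4.1. Choice of frequencies

Given $\omega_1,\dots,\omega_N>0$, set

$$c_j=\omega_j^2+r(q-r),\qquad a_j=(c_j-\mu)(\Lambda-c_j)-\nu^2\omega_j^2,\qquad h_j=\frac{\nu K\omega_j^2}{ra_j},$$

$$\Psi(t)=\frac1N\sum_{j=1}^N\Big[\cosh rt-\cos\omega_jt-h_j\Big(\sinh rt-\frac r{\omega_j}\sin\omega_jt\Big)\Big].$$

We call the frequencies *admissible* if

- **(A1)** $\min(c_j-\mu,\Lambda-c_j)>\nu^2+\nu\max_i\omega_i$ for every $j$;
- **(A2)** $h_j<1$ for every $j$;
- **(A3)** $\Psi(t)>0$ for every $t>0$.

Condition (A1) implies $a_j>0$ and $h_j>0$. The factor multiplying $h_j$ has the sign of $t$, so $\Psi(t)>0$ holds automatically for $t<0$.

**Lemma 4.1.** *(i) Fix $\kappa_1>1$ with $2r>q/(1+p_*(\kappa_1))$, and let $\Lambda=\kappa_1\mu$. Admissible frequencies exist for all sufficiently large $\mu$.*

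*(ii) Fix $4<\mu<\Lambda$ and let $r=(1-p)/2$. For all sufficiently small $p$, there is an admissible choice with $N=1$.*

*Proof.* Suppose that $0<h_j\leqslant h<1$ and $t>0$. The $j$th summand of $\Psi(t)$ is at least each of

$$e^{-rt}-\cos\omega_jt+\frac r{\omega_j}\sin\omega_jt\qquad\text{and}\qquad(1-h)\cosh rt-1-\frac{hr}{\omega_j}.\tag{4.1}$$

If $\omega_jt\leqslant\pi$ and $rt<1$, the first expression is at least $(1-rt)(1-\cos\omega_jt)>0$. Here we used $e^{-rt}\geqslant1-rt$ and the inequality $s-\sin s\leqslant s(1-\cos s)$ on $[0,\pi]$.

(i) Let $\Omega=(\mu\Lambda)^{1/4}$. For $\omega_j=u\Omega$, uniformly for $u$ near $1$, the number $h_j$ tends as $\Omega\to\infty$ to

$$\frac\nu r\cdot\frac{(\kappa_1^{1/2}-\kappa_1^{-1/2})u^2}{(u^2-\kappa_1^{-1/2})(\kappa_1^{1/2}-u^2)}.$$

At $u=1$ this equals $\nu/(2rp_*(\kappa_1))<1$. Hence there are $\delta,h\in(0,1)$ such that, for large $\Omega$, any frequencies in $[\Omega,(1+\delta)\Omega]$ satisfy (A1) and $h_j\leqslant h$.

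Take $\omega_j=\Omega(1+\delta j/N)$, and define $T>0$ by $(1-h)\cosh rT=3$. For large $\Omega$, (4.1) gives $\Psi(t)>0$ when $0<t\leqslant\pi/(2\Omega)$ or $t\geqslant T$. On the remaining interval,

$$\Psi(t)\geqslant e^{-rt}-\frac r\Omega-\Big|\frac1N\sum_je^{\mathrm i\omega_jt}\Big|.$$

As $N\to\infty$, the last modulus converges uniformly on this interval to $|\sin s|/s$, where $s=\delta\Omega t/2\geqslant\delta\pi/4$. On that range, $|\sin s|/s\leqslant1-2\epsilon$ for some $\epsilon=\epsilon(\delta)>0$.

If $rt\leqslant\epsilon$, the limiting lower bound is at least $\epsilon-r/\Omega$. Otherwise it is at least $e^{-rT}-r/\Omega-2r/(\delta\epsilon\Omega)$. Both numbers are positive for large $\Omega$, and (A3) follows by taking $N$ large.

(ii) Choose $\omega_1$ so that $c_1=(\mu+\Lambda)/2$. Since $\nu=2p$, condition (A1) holds for small $p$, and $h_1=\mathcal O(p)$. Also $\omega_1^2>3$, so $\pi r/\omega_1$ tends to a limit in $(0,1)$ as $p\to0$. The first bound in (4.1) covers $t\leqslant\pi/\omega_1$. The second, with $h=h_1$, covers $t\geqslant\pi/\omega_1$ when $p$ is small. ∎

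### 4.2. Construction of objectives

Fix admissible frequencies and identify $\mathbb R^{2N}$ with $\mathbb C^N$. Let $J$ be the real skew-symmetric map that multiplies the $j$th coordinate by $\mathrm i\omega_j$, and put

$$A=-rI+J,\qquad G=-A^2-qA=\operatorname{diag}(c_j)-\nu J.$$

Note that $e^{tA}$ is $e^{-rt}$ times a rotation. Choose a unit vector $x_\circ$ with $|x_{\circ,j}|^2$ proportional to $1/a_j$. The spiral $e^{tA}x_\circ$ solves the heavy ball equation if the gradient equals $Gx$ along it.

This prescribes the Hessian only in the tangent direction $\tau=Ax_\circ/\|Ax_\circ\|$. We use the remaining freedom to obtain stability. Set

$$S=\nu^2(I-\tau\tau^{\mathrm T})-\nu\big(J\tau\,\tau^{\mathrm T}+\tau(J\tau)^{\mathrm T}\big),\qquad H=\operatorname{diag}(c_j)+S.$$

Since $J\tau\perp\tau$, we have $H\tau=G\tau$ and $\|S\|\leqslant\nu^2+\nu\max_j\omega_j$. Thus (A1) gives $\mu I\prec H\prec\Lambda I$.

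**Lemma 4.2.** *There is $U_1\in\mathcal F_{\mu,\Lambda}$, with minimum $0$ at the origin and smooth near $x_\circ$, such that*

$$U_1(e^{tA}x)=e^{-2rt}U_1(x)\ \text{ for all }t,x,\qquad\nabla U_1(x_\circ)=Gx_\circ,\qquad\nabla^2U_1(x_\circ)=H.\tag{4.2}$$

*Proof.* We first satisfy (4.2) without convexity. Let $P$ be the quadratic polynomial whose value, gradient and Hessian at $x_\circ$ are $-(Gx_\circ)^{\mathrm T}Ax_\circ/(2r)$, $Gx_\circ$ and $H$. The polynomial $P_1(x)=\nabla P(x)^{\mathrm T}Ax+2rP(x)$ vanishes at $x_\circ$. Since $HAx_\circ=AGx_\circ$, we also have

$$\nabla P_1(x_\circ)=(A+A^{\mathrm T}+2rI)Gx_\circ=0.$$

Define $\hat U(e^{tA}y)=e^{-2rt}P(y)$ for $\|y\|=1$, and $\hat U(0)=0$. This function is $C^1$, and smooth away from the origin. Integrating

$$\frac{\mathrm d}{\mathrm dt}\big[e^{2rt}P(e^{tA}y)\big]=e^{2rt}P_1(e^{tA}y)$$

shows that $\hat U(x)-P(x)=\mathcal O(\|x-x_\circ\|^3)$. Hence $\hat U$ satisfies (4.2).

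Secondly, we verify the interpolation inequalities of [14] near the spiral. Write

$$u_x=\nabla\hat U(x)-\mu x,\qquad w_x=Kx-u_x,\qquad\phi_x=K\Big(\hat U(x)-\frac\mu2\|x\|^2\Big)-\frac12\|u_x\|^2,$$

and let

$$\begin{aligned}D(y,x)&=\phi_y-\phi_x-u_x^{\mathrm T}(w_y-w_x)\\&=K\Big[\hat U(y)-\hat U(x)-\nabla\hat U(x)^{\mathrm T}(y-x)-\frac\mu2\|y-x\|^2\Big]-\frac12\|u_y-u_x\|^2.\end{aligned}$$

The function $D$ is continuous and satisfies $D(e^{tA}y,e^{tA}x)=e^{-2rt}D(y,x)$. As $x,y\to x_\circ$, Taylor's formula gives

$$D(y,x)=\tfrac12(y-x)^{\mathrm T}(H-\mu I)(\Lambda I-H)(y-x)+o(\|y-x\|^2).\tag{4.3}$$

So $D\geqslant0$ near $(x_\circ,x_\circ)$.

Let $\gamma(t)=u_{x_\circ}^{\mathrm T}e^{tJ}w_{x_\circ}$. A coordinatewise computation gives

$$\gamma(t)=\sum_j|x_{\circ,j}|^2(a_j\cos\omega_jt-\nu K\omega_j\sin\omega_jt)=\frac{\gamma(0)}N\sum_j\Big(\cos\omega_jt-\frac{h_jr}{\omega_j}\sin\omega_jt\Big),$$

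with $\gamma(0)>0$. Moreover,

$$e^{rt}D(e^{tA}x_\circ,x_\circ)=\phi_{x_\circ}e^{-rt}+(\gamma(0)-\phi_{x_\circ})e^{rt}-\gamma(t).$$

By (4.3), this expression has zero derivative at $t=0$. Therefore $\phi_{x_\circ}=\gamma(0)(1+\bar h)/2$, where $\bar h\in(0,1)$ is the average of the $h_j$. The expression then equals $\gamma(0)\Psi(t)$, which is positive for $t\neq0$. In addition,

$$D(x_\circ,0)=\tfrac12\gamma(0)(1+\bar h)>0,\qquad D(0,x_\circ)=\tfrac12\gamma(0)(1-\bar h)>0.$$

Consider the tube $\mathcal T=\{e^{tA}y:t\in\mathbb R,\ \|y-x_\circ\|<\delta\}$. By scaling, the sign of $D$ on $\mathcal T\times\mathcal T$ is determined by the pairs $(e^{tA}y,y')$ and $(y',e^{tA}y)$ with $t\geqslant0$ and $y,y'$ within $\delta$ of $x_\circ$. For $t$ below a small $t_0$, (4.3) applies. On the compact interval $[t_0,\infty]$, with $e^{\infty A}=0$, both values are strictly positive when $y=y'=x_\circ$. By continuity, $D\geqslant0$ on $\mathcal T\times\mathcal T$ for small $\delta$.

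Finally, we extend from $\mathcal T$ by setting

$$\Phi(w)=\sup_{x\in\mathcal T}\{\phi_x+u_x^{\mathrm T}(w-w_x)\},\qquad U_1(y)=\frac\mu2\|y\|^2+\frac1K\min_w\Big\{\Phi(w)+\frac12\|Ky-w\|^2\Big\}.$$

For $y\in\mathcal T$, the inequality $D\geqslant0$ gives $\Phi(w_y)=\phi_y$ and $Ky-w_y=u_y\in\partial\Phi(w_y)$. So the minimum is attained at $w_y$, and $U_1(y)=\hat U(y)$.

The function $\Phi$ is proper, closed and convex, so its Moreau envelope is convex with $1$-Lipschitz gradient. Hence $U_1\in\mathcal F_{\mu,\Lambda}$. Since $\mathcal T$ is invariant under $e^{tA}$, both $\Phi$ and $U_1$ inherit the scaling law. That law gives $|U_1(x)|\leqslant C\|x\|^2$, so the minimum is $0$ at the origin. ∎

### 4.3. Stability analysis

Let $b_1(x,v)=(v,-qv-\nabla U_1(x))$, and let $A$ act on both components of $z=(x,v)$. By (4.2), $b_1(e^{tA}z)=e^{tA}b_1(z)$. In the frame moving with the spiral, the vector field is $\hat b(z)=b_1(z)-Az$. It vanishes at $z_\circ=(x_\circ,Ax_\circ)$.

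The next proof uses the classical Kelvin–Tait–Chetaev energy argument for gyroscopic systems; see [8].

**Lemma 4.3.** *There is a smooth $W:\mathbb R^{4N}\to[0,1]$ such that $W(z_\circ)=0$, $W(z)=1$ for $\|z-z_\circ\|\geqslant1/2$, and $\nabla W^{\mathrm T}\hat b\leqslant0$ everywhere.*

*Proof.* Let $B$ be the Jacobian of $\hat b$ at $z_\circ$. Since $\hat b(e^{tA}z_\circ)=0$ for all $t$, we have $BAz_\circ=0$. The linearized system is $\dot X=Y-AX$, $\dot Y=-HX-(qI+A)Y$, or equivalently

$$\ddot X+(\nu I+2J)\dot X+(S+\nu J)X=0.$$

For $Z=e^{\nu t/2}X$ this becomes

$$\ddot Z+2J\dot Z+(S-\tfrac14\nu^2I)Z=0,$$

which conserves the energy $\|\dot Z\|^2+Z^{\mathrm T}(S-\frac14\nu^2I)Z$. On the hyperplane $\{Z\perp\tau\}$ of phase space, the energy equals $\|\dot Z\|^2+\frac34\nu^2\|Z\|^2$ and is positive definite.

Consider the real spectral subspace of $B$ for eigenvalues with real part greater than $-\nu/2$. Its solutions satisfy $(Z,\dot Z)\to0$ as $t\to-\infty$, so they have zero energy. The subspace therefore meets the hyperplane only at zero, and must be the line through $Az_\circ$.

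On the complementary invariant hyperplane $\mathcal H$, all eigenvalues of $B$ have negative real part. So there is a positive definite quadratic form $Q$ on $\mathcal H$ with $\nabla Q(y)^{\mathrm T}By=-\|y\|^2$.

Use the local coordinates $z=e^{sA}(z_\circ+y)$, with $s\in\mathbb R$ and $y\in\mathcal H$. The flow of $\hat b$ satisfies

$$\dot s\,A(z_\circ+y)+\dot y=By+\mathcal O(\|y\|^2).$$

Projecting along $\mathcal H$ gives $\dot s=\mathcal O(\|y\|^2)$, and then $\dot y=By+\mathcal O(\|y\|^2)$. Hence $s^2+Q(y)$ is nonincreasing near $z_\circ$. Compose it with a smooth nondecreasing function that vanishes at $0$ and equals $1$ above a sufficiently small level. Extending by $1$ gives $W$. ∎

## 5. Almost sure slow convergence

Throughout this section Assumptions 2.1 and 2.4 hold. We use the following principle twice.

**(Z)** If there is $c>0$ such that the events $\mathcal A_i$ satisfy $\liminf_i\mathbb P_n(\mathcal A_i)\geqslant c$ almost surely for every $n$, then almost surely infinitely many of them occur.

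Indeed, Fatou's lemma gives $\mathbb P_n(\limsup_i\mathcal A_i)\geqslant c$. By Lévy's zero-one law, the left-hand side tends to the indicator of $\limsup_i\mathcal A_i$.

### 5.1. Behavior at the noise level

We first show that the noise can steer the iterates anywhere on the scale $k^{-1/2}$.

**Lemma 5.1.** *For every $\Theta$ there is $c_\Theta>0$ with the following property for all large $k$. If $\sqrt k\|z_k\|\leqslant\Theta$ and $\sqrt k\|z^\star\|\leqslant\Theta$, then*

$$\mathbb P_k\big(\sqrt k\,\|z_{2k}-z^\star\|\leqslant1\big)\geqslant c_\Theta.$$

*Proof.* Constants here may depend on $\Theta$. By (2.1), (2.2) and (2.4),

$$\Delta_j=\frac{b(z_j)}j-\frac{q\beta}j(0,\eta_j)+e_j,$$

where $\|\mathbb E_je_j\|\leqslant C(1+\|z_j\|)j^{-2}$ and $\mathbb E_j\|e_j\|^2\leqslant C(\|z_j\|^2j^{-2}+j^{-4})$. Applying (2.3) to $\|z\|^2$ gives $\mathbb E_k\|z_j\|^2\leqslant C/k$ for $k\leqslant j\leqslant2k$. Split $e_j$ into its conditional mean and a martingale difference. Doob's inequality then shows that

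$$\mathcal E_k=\sqrt k\max_{n\leqslant2k}\Big\|\sum_{j=k}^{n-1}e_j\Big\|\quad\text{satisfies}\quad\mathbb E_k\mathcal E_k\leqslant Ck^{-1/2}.$$

Let $X$ be the cubic path on $[0,\log2]$ for which $(X,\dot X)$ joins $\sqrt kz_k$ to $\sqrt kz^\star$. Put

$$\varphi(t)=\int_0^t\big[\ddot X+q\dot X+\sqrt k\,\nabla U(X/\sqrt k)\big]\,\mathrm ds.$$

These paths start at zero and are uniformly Lipschitz, so they lie in a fixed compact set for the uniform norm.

Let $\Xi_k$ be the piecewise linear path with $\Xi_k(\log(n/k))=-q\beta\sqrt k\sum_{j=k}^{n-1}\eta_j/j$. It is independent of the past. By the functional central limit theorem, it converges in law to a time-changed Brownian motion with covariance $q^2\beta^2(1-e^{-t})\operatorname{Cov}(\eta_1)$. The support of this limit contains every continuous path starting at zero. A finite net and the portmanteau theorem now give, for each $\epsilon>0$, a constant $c(\epsilon)>0$ such that

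$$\mathbb P_k(\|\Xi_k-\varphi\|_\infty<\epsilon)\geqslant c(\epsilon)$$

for all large $k$, uniformly in $\varphi$.

The fields $b^{(k)}(z)=\sqrt k\,b(z/\sqrt k)$ have a common Lipschitz constant, and $\bar z=(X,\dot X)$ solves $\dot{\bar z}=b^{(k)}(\bar z)+(0,\dot\varphi)$. Comparing $\sqrt kz_n$ with $\bar z(\log(n/k))$ by the discrete Gronwall inequality gives

$$\sqrt k\,\|z_{2k}-z^\star\|\leqslant C\big(\|\Xi_k-\varphi\|_\infty+\mathcal E_k+1/k\big).$$

Choosing $\epsilon$ small proves the lemma with $c_\Theta=c(\epsilon)/2$. ∎

**Proposition 5.2.** *Suppose that $\rho_\beta>1$, which holds for every $p>0$ when $l=L$. Then the events $\{F(x_{2k})-F_*\geqslant l/(2k)\}$ have probability bounded away from zero for large $k$, and almost surely infinitely many of them occur.*

*Proof.* By (3.2), there is $\Theta\geqslant2$ such that $\liminf_k\mathbb P_n(\sqrt k\|z_k\|\leqslant\Theta)\geqslant1/2$ for every $n$. Apply Lemma 5.1 with $z^\star=(x^\star,0)$ and $\sqrt k\|x^\star\|=2$, and then apply (Z). ∎

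### 5.2. An objective with infinitely many traps

Suppose that $q\beta l<\mu<\Lambda<q\beta L$ and that admissible frequencies exist. Let $U_1$ come from Lemma 4.2, and let $U_0(x)=\mu\|x\|^2/2$. We alternate between these functions on concentric shells. The quadratic shells return the iterates to the noise level, and each spiral shell gives a new chance of capture.

Put $\varepsilon_i=e^{-(2i)!}$ and $\delta_i=e^{-(2i+1)!}$, so that $\delta_i=\varepsilon_i^{2i+1}$ and $\varepsilon_i=\delta_{i-1}^{2i}$. For a large fixed $T$, choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|+|\chi''|\leqslant C/T$. We require $\chi=1$ on the intervals $[(2i)!,(2i+1)!]$ with $i$ large, and $\chi=0$ at distance at least $T$ from their union. Define

$$U(x)=U_0(x)+\chi(-\log\|x\|)\big(U_1(x)-U_0(x)\big),\qquad U(0)=0,\qquad F=\frac U{q\beta}.\tag{5.1}$$

The gradient of $U$ is continuous, and locally Lipschitz away from the origin. Almost everywhere,

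$$\nabla^2U=(1-\chi)\mu I+\chi\nabla^2U_1+\mathcal O(1/T).$$

Thus $F\in\mathcal F_{l,L}$ if $T$ is large enough. For large $i$,

$$U=U_1\ \text{ on }\{\delta_i\leqslant\|x\|\leqslant\varepsilon_i\},\qquad U=U_0\ \text{ on }\{e^T\varepsilon_i\leqslant\|x\|\leqslant e^{-T}\delta_{i-1}\}.$$

This objective does not depend on $x_1$, on $\sigma$, or on the noise.

### 5.3. Capture of iterations

Let $k_i'=\lfloor\varepsilon_i^{-2i/r}\rfloor$ and $\mathcal A_i=\{\|x_{k_i'}\|\geqslant\varepsilon_i(k_i')^{-r}\}$.

**Lemma 5.3.** *For the objective (5.1), there is $c>0$ such that $\liminf_i\mathbb P_n(\mathcal A_i)\geqslant c$ almost surely for every $n$.*

*Proof.* Let $k_i=\lceil R^2/\varepsilon_i^2\rceil$, where $R\geqslant1$ will be chosen in Step 1. Throughout, $i$ is large and constants do not depend on $i$ or $n$. Define times $t_j$ for $j\geqslant2k_i$ by

$$e^{-rt_{2k_i}}=\varepsilon_i/2,\qquad t_{j+1}=t_j+1/j,$$

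and put $z_i^\star=e^{t_{2k_i}A}z_\circ$ and $\hat z_j=e^{-t_jA}z_j$. Then

$$\tfrac12\varepsilon_i(k_i/j)^r\leqslant e^{-rt_j}\leqslant\tfrac12\varepsilon_i.\tag{5.2}$$

*Step 1: staying near the spiral.* Suppose that $\sqrt{k_i}\|z_{2k_i}-z_i^\star\|\leqslant1$. Then $\|\hat z_{2k_i}-z_\circ\|\leqslant2/R$, so $W(\hat z_{2k_i})\leqslant C/R^2$.

If $2k_i\leqslant j\leqslant k_i'$ and $W(\hat z_j)<1$, then $\frac12<e^{rt_j}\|x_j\|<\frac32$. Since $k_i^r\geqslant4$ for large $i$, (5.2) gives

$$\delta_i\leqslant\varepsilon_ij^{-r}<\|x_j\|<\varepsilon_i.\tag{5.3}$$

In particular $b(z_j)=b_1(z_j)$, and both $z_j$ and $\hat z_j$ are bounded. By (2.2), the increment

$$\hat z_{j+1}-\hat z_j=(e^{-A/j}-I)\hat z_j+e^{-A/j}e^{-t_jA}\Delta_j$$

has conditional mean $\hat b(\hat z_j)/j+\mathcal O(e^{rt_j}j^{-2})$ and conditional second moment $\mathcal O(e^{2rt_j}j^{-2})$. The derivatives of $W$ are bounded, so Lemma 4.3 gives

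$$\mathbb E_jW(\hat z_{j+1})\leqslant W(\hat z_j)+Ce^{2rt_j}j^{-2}.$$

Because $2r<1$, (5.2) yields

$$\sum_{j\geqslant2k_i}e^{2rt_j}j^{-2}\leqslant\frac C{\varepsilon_i^2k_i}\leqslant\frac C{R^2}.$$

Stop when $W(\hat z_j)$ first equals $1$. The conditional probability of stopping by time $k_i'$ is at most $C/R^2$, with $C$ independent of $R$. Fix $R$ so that this is at most $1/2$. If no stop occurs, (5.3) implies $\mathcal A_i$.

*Step 2: returning to the noise level.* Choose $r_1\in(1/2,q/2)$ with $r_1(q-r_1)\leqslant q/2$. Let $V$ be the function $V_{r_1}$ formed from $U_0$ in place of $U$; it is a positive definite quadratic form. By (3.1), its derivative along the flow for $U_0$ is at most $-2r_1V$.

For $\|x\|<e^{-T}\delta_{i-1}$ we have $\|\nabla U(x)-\nabla U_0(x)\|\leqslant C\varepsilon_i$. Hence, for a fixed $\lambda\in(1,2r_1)$,

$$\nabla V^{\mathrm T}b\leqslant-2r_1V+C\varepsilon_i\sqrt V\leqslant-\lambda V+C\varepsilon_i^2$$

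in that region. For $j\leqslant k_i$ we have $\varepsilon_i^2\leqslant C/j$. So (2.3) gives, whenever $j\leqslant k_i$ and $\|z_j\|<e^{-T}\delta_{i-1}$,

$$\mathbb E_jV(z_{j+1})\leqslant\Big(1-\frac\lambda j+\frac C{j^2}\Big)V(z_j)+\frac C{j^2}.\tag{5.4}$$

Let $n_i=\lceil\delta_{i-1}^{-4}\rceil$, and let $\mathcal G_i$ be the event that $\|z_j\|<e^{-T}\delta_{i-1}$ for all $j\geqslant n_i$. Theorem 3.2 gives $\|z_j\|=\mathcal O(j^{-1/3})$ almost surely, so $\mathbb P_n(\mathcal G_i)\to1$ almost surely. Iterating (5.4) from $n_i$ to $k_i$ on the paths that have not left this ball, we get

$$\mathbb E_n\big[V(z_{k_i})\mathbf 1_{\mathcal G_i}\big]\leqslant C(n_i/k_i)^\lambda+C/k_i\leqslant C/k_i.$$

The last step uses $n_i=k_i^{o(1)}$ and $\lambda>1$. By Markov's inequality, there is a deterministic $\Theta$ such that

$$\liminf_i\mathbb P_n\big(\sqrt{k_i}\|z_{k_i}\|\leqslant\Theta\big)\geqslant\tfrac12\quad\text{for every }n.$$

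*Step 3: entering the trap.* The numbers $\sqrt{k_i}\|z_i^\star\|$ are bounded, so we may assume that they are at most $\Theta$. Lemma 5.1 leads from the event in Step 2 to the hypothesis of Step 1 with conditional probability at least $c_\Theta$. This proves the lemma with $c=c_\Theta/4$. ∎

### 5.4. Worst-case convergence exponents

**Theorem 5.4.** *Let $p>0$ and $\beta l>1/2$. There are positive constants $C_0=C_0(p,\rho,\kappa_0)$ and $p_0=p_0(\beta l,\beta L)$ for which the following holds. Suppose that either*

*(i) $L/l\geqslant\kappa_0>1$, $\ p<p_*(\kappa_0)$, $\ \rho>\dfrac{1+p}{1+p_*(\kappa_0)}$ and $\beta L\geqslant C_0$; or*

*(ii) $L>l$, $\ \beta l>4$, $\ p\leqslant p_0$ and $\rho>1-p$.*

*Then there are a dimension $d$, equal to $2$ in case (ii), and an objective $F\in\mathcal F_{l,L}$ on $\mathbb R^d$ such that, for every $x_1$, every $\sigma\geqslant0$ and every noise satisfying Assumption 2.4,*

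$$\limsup_{k\to\infty}k^\rho\big(F(x_k)-F_*\big)=\infty\quad\text{almost surely}.$$

*The sequence $k^\rho(F(x_k)-F_*)$ is also unbounded in probability and in expectation.*

*Proof.* In case (i), choose $\kappa_1\in(1,\kappa_0)$ and $r$ such that

$$\frac q{1+p_*(\kappa_1)}<2r<\min(1,\rho).$$

Put $\mu=q\beta L/\sqrt{\kappa_0\kappa_1}$ and $\Lambda=\kappa_1\mu$. In case (ii), fix $\beta l<\mu<\Lambda<\beta L$ and take $2r=1-p$.

For suitable $C_0$ and $p_0$, in both cases $q\beta l<\mu<\Lambda<q\beta L$ and Lemma 4.1 provides admissible frequencies. Let $F$ be given by (5.1). Since $\varepsilon_i=(k_i')^{-o(1)}$, on $\mathcal A_i$ we have

$$(k_i')^\rho F(x_{k_i'})\geqslant\tfrac l2\,\varepsilon_i^2(k_i')^{\rho-2r},$$

and the right-hand side tends to infinity. Lemma 5.3 and (Z) give the almost sure statement. Lemma 5.3 with $n=1$ gives the other two. ∎

Let $\rho(p,\beta,l,L)$ be the supremum of the exponents $\rho$ such that $F(x_k)-F_*=\mathcal O(k^{-\rho})$ almost surely, in every dimension and for every run satisfying Assumptions 2.1 and 2.3. The implied constant may depend on the problem and on the sample path.

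**Corollary 5.5.** *For all $p>0$ and $L\geqslant l>0$,*

$$\lim_{\beta\to\infty}\rho(p,\beta,l,L)=\min\Big\{1,\ \frac{1+p}{1+p_*(L/l)}\Big\}.$$

*For every fixed $\beta>1/(2l)$,*

$$\lim_{L\to\infty}\rho(p,\beta,l,L)=\min\Big\{1,\ \frac23(1+p)\Big\}.$$

*The same formulas hold for rates in probability and in expectation. For each such $\beta$, the bound $\mathbb E[F(x_k)]-F_*=\mathcal O(1/k)$ holds at all condition numbers if and only if $p\geqslant1/2$.*

*Proof.* By Theorem 3.2, each of the three exponents is at least $\min(1,\rho_\beta)$, which has the stated limits. Proposition 5.2, applied to $l\|x\|^2/2$, shows that each is at most $1$. When a stated limit is below $1$, Theorem 5.4(i) gives the matching bound, with $\kappa_0=L/l$ for the first formula and $\kappa_0$ arbitrarily large for the second. The last assertion follows from the second formula and Theorem 3.2(i). ∎

**Remark 5.6.** Since $\sigma$ is arbitrary, Theorem 5.4 covers the stepsizes prescribed in [9]. Thus the $\mathcal O(1/k)$ statement in section 4.5 of that paper does not follow from its assumptions on the objective and the noise. Its proof treats the earlier steps in $m_k$ as independent of $x_k$. It also supposes that the iterates are bounded; ours are bounded almost surely, with a random bound.

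The further condition used in [9] for the rate $\mathcal O(1/k^2)$ asks that $\|\mathbb E[x_j-x_k]\|^2$ be small relative to $\mathbb E\|x_j-x_k\|^2$. It holds for a quadratic objective with symmetric directions and $x_1=x_*$, since then $\mathbb Ex_k=x_*$. Proposition 5.2 rules out the rate $1/k^2$ in that case when $F=l\|x\|^2/2$.

**Remark 5.7.** Mollifying (5.1) preserves the class $\mathcal F_{l,L}$. For fixed $k$, the error converges almost surely as the mollification vanishes. By Fatou's lemma, under the hypotheses of Theorem 5.4 no bound $Ck^{-\rho}$ on the expected error holds uniformly even over the $C^\infty$ members of the class, with the noise fixed and the initial distance bounded.

**Remark 5.8.** All the proofs apply to the stochastic gradient version in [15]. One takes $g_k=\nabla f(x_k,\xi_k)$ and $\eta_k=\xi_k$.

## 6. Conclusions

In this paper we identified how fast polynomially weighted momentum must forget in order to keep the rate $\mathcal O(1/k)$. For large stepsize constants the threshold is $p_*=\frac12\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and $p=1/2$ is the smallest choice that is safe at every condition number. Below the threshold, the noise drives the iterates into slow attracting spirals, so the worst-case exponent is approached almost surely from every starting point. We have not determined the exact exponent for each fixed pair $(\beta,\kappa)$, the behavior at $p=p_*$ for fixed $\beta$, or the smallest dimension needed in Theorem 5.4(i).
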